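# UNIFORM BERRY–ESSEEN BOUNDS FOR DEFINABLE STATISTICS OF ANALYTIC MOMENTS AND THEIR NUMERICAL BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

The numerical bootstrap rests on the idea that the empirical process inside a statistic can be replaced by its Gaussian limit. We prove that this replacement changes the distribution function by $O(n^{-1/2+\kappa})$, for every $\kappa>0$, whenever the statistic is defined by a first-order formula from finitely many sample moments that are analytic in a parameter ranging over a compact box. The data are i.i.d. The bound is uniform over classes of laws under which all derivatives of the moment functions have bounded moments of all orders and no nonconstant linear functional of them has variance tending to zero. No identification, rank, interiority or constraint qualification condition is imposed, and the statistic need not be continuous or have a limiting distribution. Under the same assumptions, the numerical bootstrap estimates the exact sampling distribution at a smaller sample size, and a recentered version gives tests and confidence sets that are uniformly valid up to $O(n^{-1/2+\kappa})$. Analyticity cannot be weakened to infinite differentiability.

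*MSC2020 subject classifications.* 62F40, 62E17, 32B20.
*Key words and phrases.* Bootstrap, uniform inference, anti-concentration, weak identification, singular models.

**1. Introduction.** Hong and Li [17], extending the rescaled bootstrap of [15], motivate the numerical bootstrap by treating a statistic $\theta(P_n)$ as if it were $\theta(P+\mathcal G_0/\sqrt n)$, where $\mathcal G_0$ is a Brownian bridge. They justify the method pointwise for several classes of estimators by deriving the limiting distribution of each. They also show that it fails for the sample extremum, and they suggest that it should work when the error from substituting $\mathcal G_0$ for the empirical process is comparatively small. The same substitution underlies much of the literature on weak identification, boundary problems and partial identification, where it is needed uniformly in $P$.

We prove that, for analytic moment functions satisfying a moment condition and a variance condition, the substitution is valid for every statistic that can be written with arithmetic, inequalities and quantifiers over real variables. This includes estimators defined by any fixed number of nested constrained optimizations. The error is $O(n^{-1/2+\kappa})$ uniformly in $P$, however singular the problem and however slowly the estimator converges. The main step is an anti-concentration inequality for definable sets of functions. Discontinuous criteria, such as that of the maximum score estimator, are not covered, and the constants are not explicit.

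Section 2 describes the statistics and the assumptions. Section 3 states the Gaussian approximation and the anti-concentration inequality, and Section 3.1 compares them with earlier work. Section 4 bounds the error of the numerical bootstrap and gives a necessary and sufficient condition for its convergence. Section 4.1 constructs uniformly valid tests and confidence sets, and Section 4.2 gives counterexamples. All proofs are in the Appendix.

**2. Definable statistics and their Gaussian counterparts.** Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on a space $\mathcal Z$. Let $\Theta$ be a compact box, which we take to be $[-1,1]^d$, and let $g:\mathcal Z\times\Theta\to\mathbb R^k$ be measurable in $z$. The coordinates of $g$ may be criterion functions or moment conditions, together with any of their derivatives and products. Define the following functions of $\theta$:
$$f_P=Pg,\qquad \hat f_n=P_ng,\qquad G_n=\sqrt n(\hat f_n-f_P).$$
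Let $G_P$ be the centered Gaussian process with the covariance of $g(Z,\cdot)$. The Gaussian counterpart of $\hat f_n$ is
$$\tilde f_n=f_P+G_P/\sqrt n .$$

The bootstrap process $G_n^*$ is either the multinomial version $\sqrt n(P_n^*-P_n)g$ or the wild version $n^{-1/2}\sum_i\xi_i\{g(Z_i,\cdot)-\hat f_n\}$ with i.i.d. standard normal $\xi_i$. We write $P^*$ for probability given the data. The numerical bootstrap replicate of a statistic $T(\hat f_n)$ with step size $\epsilon$ is $T(\hat f_n+\epsilon G_n^*)$.

Let $\|f\|_r$ be the $L^2$ Sobolev norm of order $r$ of the periodic function $b\mapsto f(\cos b_1,\dots,\cos b_d)$. It is at most a constant times the $C^r(\Theta)$ norm of $f$. Let $\mathcal P$ be a class of laws.

ASSUMPTION 2.1.

(i) For each $z$, $g(z,\cdot)$ is real analytic on a neighborhood of $\Theta$, which may depend on $z$.

(ii) $\sup_{P\in\mathcal P}E_P\|g(Z,\cdot)\|_r^q<\infty$ for all $r$ and $q$.

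(iii) If $\ell$ is a linear functional that is bounded in some norm $\|\cdot\|_r$, and $z\mapsto\ell g(z,\cdot)$ is not constant, then $\inf_{P\in\mathcal P}\operatorname{Var}_P\ell g(Z,\cdot)>0$.

Conditions (i) and (ii) hold for logit likelihoods and for least squares with tanh networks when the data have uniformly bounded moments of all orders. They hold for likelihoods of normal location mixtures when the data have uniformly bounded exponential moments of all orders. Because the neighborhood in (i) may depend on $z$, neither $f_P$ nor $G_P$ need be analytic.

In (iii) the lower bound may depend on $\ell$. After a null set is removed from $\mathcal Z$, the condition holds whenever there are $P_0$ and $c>0$ with $cP_0\le P\ll P_0$ for all $P\in\mathcal P$. Indeed, keep only those $z$ for which $g(z,\cdot)$ lies in the support of its law under $P_0$, and use $\operatorname{Var}_P\ge c\operatorname{Var}_{P_0}$. Thus (iii) is no restriction for a single $P$, and it holds for any class of densities bounded below by a fixed positive function.

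DEFINITION 2.1. A *formula* $\Phi(x,f)$ is a statement about a real vector $x$ and a function $f$ on $\Theta$. It is built by finitely many uses of "and", "or", "not" and quantifiers over real variables from statements of three kinds:

(a) $p(y)\ge0$, where $p$ is a real polynomial;

(b) $y\in K$ and $u=a(y)$, where $K$ is a compact box and $a$ is a fixed function analytic near $K$;

(c) $y\in\Theta$ and $u=f_i(y)$.

Formulas $\Phi(x,f,h)$ in two functions are defined in the same way. A real-valued functional $T(x,f)$ is *definable* if the statement $T(x,f)=t$ is a formula.

For example, let $Q$ and $c$ be semialgebraic. Take the lexicographically smallest solution of
$$\min_{\theta\in\Theta}Q(\theta,f(\theta))\quad\text{subject to}\quad c(\theta,f(\theta))\ge0,$$
with a default value if there is none. Its coordinates are definable. This covers M-estimators with known or estimated constraints and continuously updated GMM. Nesting the construction covers two-step GMM and minimax estimators. Likelihood ratio, Wald and profiled moment inequality statistics are also definable, as are the LASSO and estimators computed after selecting among finitely many models.

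The vector $x$ can hold null values, tuning parameters and the sample size. No constant below depends on $x$, and we often omit it.

Finally, let $\mathbb A$ be the closure, under all the norms $\|\cdot\|_r$, of the functions $\mu g$ with $\mu$ a finitely supported signed measure of total mass one. This affine space contains $f_P$ and $\hat f_n+\epsilon G_n^*$, and almost surely $f_P+\epsilon G_P$. Where measurability is in doubt, upper bounds refer to outer probabilities and expectations, and lower bounds to inner ones.

**3. Uniform Gaussian approximation.** In the following theorem, $G_P'$ is an independent copy of $G_P$, and $\Phi(x,f)\neq\Phi(x,f')$ means that the two truth values differ.

THEOREM 3.1 (Gaussian approximation of definable statistics). *Let Assumption 2.1 hold, let $\Phi$ be a formula and let $\kappa>0$. There is a constant $C$ such that, for every $n$ and $P\in\mathcal P$, the sample and $G_P$ can be constructed on one probability space so that the following hold for all $x$.*

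(i) *If $\Phi=\Phi(x,f)$, then*
$$\Pr\{\Phi(x,\hat f_n)\ne\Phi(x,\tilde f_n)\}\le Cn^{-1/2+\kappa}.$$

(ii) *If $\Phi=\Phi(x,f,h)$, then*
$$E\left|P^*\{\Phi(x,\hat f_n,G_n^*)\}-\Pr\{\Phi(x,\tilde f_n,G_P')\mid G_P\}\right|\le Cn^{-1/2+\kappa}.$$

*In particular, for every definable $T$ there is a constant $C$ with*
$$\sup_{P\in\mathcal P}\ \sup_{x,t}\left|\Pr\{T(x,\hat f_n)\le t\}-\Pr\{T(x,f_P+G_P/\sqrt n)\le t\}\right|\le Cn^{-1/2+\kappa}.\tag{3.1}$$

No centering or rate of convergence appears in (3.1). One bound therefore covers strong, weak and absent identification, every distance from a boundary, and every degree of misspecification within $\mathcal P$.

Part (ii) applies to the $p$-value $\hat p$ of any bootstrap test that compares definable statistics, including the numerical bootstrap with any step size. Let $\tilde p$ be the same $p$-value in the Gaussian model. Suppose that $\Pr(\tilde p\le\alpha)\le\alpha$ for all $\alpha$ under the null. Then Markov's inequality gives, uniformly over the null,
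$$\Pr(\hat p\le\alpha)\le\alpha+2(Cn^{-1/2+\kappa})^{1/2}.$$
Uniform validity can thus be checked in the Gaussian model alone.

To see where the difficulty lies, note that $G_n$ and $G_P$ can be coupled to within about $n^{-1/2}$. This does not by itself control $T(\hat f_n)$. An arg min is discontinuous, and near a singularity it can magnify a perturbation by an arbitrarily large factor. We need to know that $\tilde f_n$ rarely falls near the boundary of the event of interest, wherever $f_P$ lies.

THEOREM 3.2 (Anti-concentration). *Let Assumption 2.1 hold, let $\Phi(x,f)$ be a formula and put $A_x=\{f\in\mathbb A:\Phi(x,f)\}$. There is an integer $r_0$ with the following property. For every $\kappa\in(0,1)$ there are $r$ and $C$ such that, for all $P\in\mathcal P$, $x$, $f\in\mathbb A$, $\epsilon\in(0,1]$ and $\delta>0$,*
$$\Pr\{\operatorname{dist}(f+\epsilon G_P,\partial A_x)\le\epsilon\delta\}\le C\delta\left(\frac{1+\|f\|_r}{\epsilon\delta}\right)^{\kappa}.\tag{3.2}$$
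*Here the distance and the boundary are taken in $(\mathbb A,\|\cdot\|_{r_0})$.*

Apart from the last factor, (3.2) is the bound for a half-space. The proof places $\partial A_x$ inside a family of affine subspaces of finite codimension, indexed by a compact manifold. Resolution of singularities makes the equations of these subspaces linearly independent everywhere, including at points where identification fails. After conditioning on all but finitely many Gaussian coordinates, the problem becomes one about the critical values of a smooth map.

3.1. *Comparison with existing approximations.* Classical Berry–Esseen bounds for M-estimators, such as [7], compare a regular estimator with a normal law. For singular problems, [12, 14, 22, 25] derive the limits of particular statistics at a fixed $P$. Uniform results are usually obtained by computing limits along all relevant drifting sequences [2, 3], one class of problems at a time. The approach of [6] works directly with the Gaussian process model, for test statistics satisfying Lipschitz conditions.

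Coupling arguments give bounds on distribution functions when anti-concentration is available, as it is for suprema [10]. Invariance principles for polynomials [20] rely on it in the same way. For more complicated statistics, anti-concentration has been assumed [11] or avoided by adding a small constant to the critical value [5]. Several of these papers allow nonsmooth moments or growing dimension, which we do not. For analytic moments, Theorem 3.2 supplies the inequality for all definable statistics at once.

The proof draws on several earlier ideas. Dividing an empirical process by a monomial after resolution of singularities is central to [25], and blow-ups are used in [1] to repair degenerate evaluation maps. Lemma A.3 is a Gaussian form of Yomdin's quantitative Sard theorem [26] and uses his polynomial approximation on small cubes. Related results include the tameness of generic smooth functions [18] and Sard properties of polynomial maps in infinite dimensions [19]. We are not aware of an earlier version of (3.1) or (3.2).

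**4. Accuracy of the numerical bootstrap.** The next theorem identifies what the numerical bootstrap estimates, whether or not a limiting distribution exists.

THEOREM 4.1. *Let Assumption 2.1 hold, let $T$ be definable and let $\kappa\in(0,1)$. For $n^{-1/2}\le\epsilon\le1/2$, put $m=\lfloor(\epsilon^2+1/n)^{-1}\rfloor$. Then, with $C$ independent of $n$ and $\epsilon$,*
$$\sup_{P\in\mathcal P}E\sup_t\left|P^*\{T(\hat f_n+\epsilon G_n^*)\le t\}-\Pr\{T(\hat f_m)\le t\}\right|\le\frac{2}{\sqrt n\,\epsilon}+C\epsilon^{1-\kappa}.$$

Up to $\kappa$, these are the two orders found heuristically in Section 2.1 of [17] for a scalar function of a mean, where the target is the limit law. Here the target is the exact law at sample size $m$. Subsampling estimates that same law [21, 23]. The following corollary shows that, for definable statistics, the numerical bootstrap needs no more than subsampling does.

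COROLLARY 4.1. *Let Assumption 2.1 hold for a fixed $P$ and let $T$ be definable. Suppose that $J_n=n^\gamma\{T(\hat f_n)-\psi\}=O_P(1)$ for some $\gamma>0$ and $\psi\in\mathbb R$. Then $J_n\rightsquigarrow J$ if and only if, for every $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$, the conditional law of*
$$\epsilon_n^{-2\gamma}\{T(\hat f_n+\epsilon_nG_n^*)-T(\hat f_n)\}$$
*converges weakly in probability to the law of $J$.*

4.1. *Uniformly valid tests and confidence sets.* Theorem 4.1 does not make the usual intervals uniformly valid. They extrapolate from sample size $m$ to sample size $n$, and this can fail along drifting sequences [4]. We avoid extrapolation by using the large step to move the center while keeping the noise at its true size. Maximizing a simulated $p$-value over a confidence region is the device of [8, 13]. Theorem 3.2 justifies it here without a parametric model or a limit theory.

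Fix an integer $s\ge0$ and let $B_n=\{f\in\mathbb A:\|f-\hat f_n\|_s\le n^{-1/4}\}$. Define
$$p_n^+(f)=P^*\{T(f+G_n^*/\sqrt n)\ge T(\hat f_n)\},$$
and define $p_n^-(f)$ with the inequality reversed. For $\alpha\in(0,1)$, put
$$\mathcal C_n=\{T(f): f\in B_n,\ \min(p_n^+(f),p_n^-(f))>\alpha/2\}.$$

THEOREM 4.2. *Let Assumption 2.1 hold, let $T$ be definable and let $\kappa>0$. There is a constant $C$ such that the following hold.*

(i) *For any $H\subset\mathbb A$, consider the test that rejects when $p_n^+(f)\le\alpha$ for all $f\in H\cap B_n$. Its rejection probability is at most $\alpha+Cn^{-1/2+\kappa}$ for all $P\in\mathcal P$ with $f_P\in H$.*

(ii) $\inf_{P\in\mathcal P}\Pr\{T(f_P)\in\mathcal C_n\}\ge1-\alpha-Cn^{-1/2+\kappa}$.

(iii) *Fix $P\in\mathcal P$ and give $\mathbb A$ the norm $\|\cdot\|_s$. If $T$ is Hölder of order $\beta$ near $f_P$, then $\mathcal C_n$ lies within $O_P(n^{-\beta/2})$ of $T(\hat f_n)$. If $T$ is continuously differentiable near $f_P$, with derivative $\dot T$ at $f_P$ and $\sigma^2=\operatorname{Var}(\dot TG_P)>0$, then the infimum and supremum of $\mathcal C_n$ are*
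$$T(\hat f_n)\mp z_{1-\alpha/2}\,\sigma/\sqrt n+o_P(n^{-1/2}).$$

Thus nothing is lost to first order at regular points. Part (i) includes subvector tests in moment inequality models without a constraint qualification, and likelihood ratio tests near singularities of a possibly misspecified model. The procedure can be conservative at irregular points, and the optimization over $B_n$ can be difficult.

4.2. *Smooth moments: A counterexample.* The sample extremum example of [17] has an infinitely differentiable version. Let $Z$ be uniform on $[0,1]$. Let $g(z,\theta)=\exp\{-1/(z-\theta)\}$ for $z>\theta$, and $g(z,\theta)=0$ otherwise. Conditions (ii) and (iii) of Assumption 2.1 hold.

Let $\Phi(f)$ state that $f\ge0$ on $\Theta$, so that $\Phi(\hat f_n)$ is always true. For $\theta\in(0,1)$, the Cauchy–Schwarz inequality gives $f_P(\theta)^2\le(1-\theta)Pg(\cdot,\theta)^2$. Hence
$$\frac{f_P(\theta)^2}{\operatorname{Var}G_P(\theta)}\le\frac{1-\theta}{\theta}\to0\qquad\text{as }\theta\uparrow1 .$$
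It follows that $\Pr\{\Phi(\tilde f_n)\}\le1/2$ for every $n$, so Theorem 3.1 fails without analyticity.

Bernoulli data with $g(z,\theta)=z$ settle two further points. With success probability $1/n$, they show that condition (iii) cannot be dropped. With success probability $1/2$, they show that the exponent $1/2$ in (3.1) cannot be increased. We do not know the smallest factor that can replace $n^\kappa$.

## APPENDIX: PROOFS FOR THE THEOREMS

### A.1 Notation and cited results

Manifolds have no boundary, and their components may differ in dimension. The circle is denoted by $\mathbb T$. The constant $C$ may change from line to line.

Fix $z_0\in\mathcal Z$ and put $f^\circ=g(z_0,\cdot)$. Let $S_0$ be the linear span of the functions $g(z,\cdot)-f^\circ$, and let $S$ be its closure under all the norms $\|\cdot\|_r$. Then $\mathbb A=f^\circ+S$, and $G_n$, $G_n^*$ and $G_P$ take values in $S$. Put $L=\mathbb R\times S$ and $L_0=\mathbb R\times S_0$.

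We use the following results.

**(F1)** A compact subanalytic subset of an analytic manifold is the image, under an analytic map, of a compact analytic manifold of the same dimension ([9], Theorem 0.1).

**(F2)** Let $D_1,\dots,D_J$ be nonzero analytic functions on a compact connected analytic manifold $W$. There is an analytic surjection $\sigma$ from a compact analytic manifold onto $W$ such that, in suitable coordinates near each point, one of the $D_i\circ\sigma$ is a monomial times a unit and divides all the others. (Apply Corollary 4.9 and Lemma 4.7 of [9] to the product of the $D_i$ and their nonzero differences.)

**(F3)** The ring of analytic functions on a compact real analytic manifold is Noetherian [16].

**(F4)** The sets defined by formulas not involving $f$ form an o-minimal structure [24]. In particular, a definable family of surjections has a definable family of sections. A definable map is differentiable at almost every point of its domain, and the boundary of that domain is Lebesgue null. In a definable family of functions of one variable, each domain splits into a bounded number of points and intervals on which the function is monotone.

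**(F5)** There is an absolute constant $c$ with the following property. For each $t>0$, a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $\tau$, can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds $t$ with probability at most $cD^c\exp\{-t/(cD^c\tau)\}$ ([27], with Strassen's theorem).

### A.2 The boundary of a definable set

A *form* on an analytic manifold $U$ is a function $\lambda(w,h)=a(w)+\ell(w)h$ on $U\times S$ with three properties:

- $a$ is analytic;
- $h\mapsto\ell(\cdot)h$ is a continuous linear map from $S$ to $C^\infty(U)$;
- $\ell(\cdot)h$ is analytic for every $h\in S_0$.

We also write $\lambda(w)$ for the linear functional $(t,h)\mapsto ta(w)+\ell(w)h$ on $L$.

Forms are preserved by addition, multiplication by analytic functions, analytic pullback and differentiation in $w$. They are also preserved by exact division by a monomial. To see this, let $U$ be a cube around the origin and suppose that $\lambda(\cdot)v$ vanishes on $\{w_1=0\}$ for all $v\in L_0$. By continuity the same holds for all $v\in L$, and
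$$\lambda/w_1=\int_0^1(\partial_1\lambda)(tw_1,w_2,\dots)\,dt$$
is a form. Repeating this step handles any monomial that divides $\lambda(\cdot)v$ for all $v\in L_0$.

Let $W$ be a compact analytic manifold.

- A *variety* over $W$ is a subset of $W\times S$ that, locally in $W$, is the common zero set of finitely many polynomials in forms.
- A *chart* over $W$ is a variety $\mathcal M=\{(w,h):\Lambda(w,h)=0\}$, where on each component of $W$, $\Lambda$ is a vector of $N\ge0$ forms and $\Lambda(w):L\to\mathbb R^N$ is onto for every $w$.
- A *morphism* is a map between varieties of the type $(w,h)\mapsto(p(w),h)$, with $p$ analytic.

Finite disjoint unions of charts are charts.

**Lemma A.1.** *Every variety is the image of a chart under a morphism.*

**Proof.** We first reduce to equations that are forms. Cover $W$ by finitely many compact coordinate balls $K$, near each of which the variety is $\{q(H(w,h))=0\}$, with $H$ a vector of forms and $q$ a polynomial. One polynomial suffices, by summing squares. The set
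$$\{(w,y_0,y):w\in K,\ y_0^2+|y|^2=1,\ y_0^{\deg q}q(y/y_0)=0\}$$
is compact and semianalytic, where the last expression denotes the homogenization of $q$. Parametrize it by (F1), and over the parametrizing manifold impose $y_0H(w,h)-y=0$. Every solution has $y_0\ne0$. The solutions therefore map onto the part of the variety over $K$.

It remains to treat $\mathcal X=\{\Lambda=0\}$, where $\Lambda$ is any vector of forms on a compact connected $W$. We use induction on $\dim W$. Let $N$ be the largest rank of $\Lambda(w)$. If $N=0$, then $\mathcal X=W\times S$ is a chart. Otherwise choose $N$ rows $\Lambda'$ that are independent at some point. For $\mathbf v=(v_1,\dots,v_N)\in L_0^N$, put
$$D_{\mathbf v}(w)=\det[\Lambda'(w)v_1,\dots,\Lambda'(w)v_N].$$
These functions are analytic, and they do not all vanish identically because $L_0$ is dense in $L$. By (F3), finitely many nonzero ones generate the ideal of all of them. Apply (F2) to these generators and pull everything back by $\sigma$.

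Near any point, some generator $D_{\mathbf v}$ is now a monomial times a unit and divides every $D_{\mathbf v'}$. By Cramer's rule and division by that monomial,
$$\bar\Lambda=[\Lambda'v_1,\dots,\Lambda'v_N]^{-1}\Lambda'$$
extends to a vector of forms on the whole neighborhood. The vectors $\bar\Lambda v_1,\dots,\bar\Lambda v_N$ are the standard basis, so $\bar\Lambda(w)$ is onto everywhere.

Where $D_{\mathbf v}\ne0$, the maps $\Lambda(w)$, $\Lambda'(w)$ and $\bar\Lambda(w)$ have the same kernel. Hence $\Lambda=[\Lambda v_1,\dots,\Lambda v_N]\bar\Lambda$ on a dense set, and by continuity everywhere. So $\{\bar\Lambda=0\}$ maps into $\mathcal X$, and it contains all solutions of $\Lambda=0$ at points where some generator is nonzero.

Cover the resolved manifold by finitely many closed cubes inside such neighborhoods. Parametrize each cube by a torus, using cosines. This gives a chart whose image lies in $\mathcal X$ and contains all of $\mathcal X$ except possibly the part over the common zeros of the generators. Those zeros form a compact analytic set of smaller dimension, which is empty if $\dim W=0$. Apply (F1) and the induction hypothesis to it. ■

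Below, $V$ denotes a finite-dimensional subspace of $S$, and $\mathcal M_V=\mathcal M\cap(W\times V)$. For a chart, compactness shows that $\Lambda(w)(\mathbb R\times V)=\mathbb R^N$ for all $w$ once $V$ contains a suitable fixed subspace. At a point $(w,h)\in\mathcal M_V$, the vector $(1,h)$ is in the kernel of $\Lambda(w)$, so $\ell(w)V=\mathbb R^N$. Thus, for all large $V$, $\mathcal M_V$ is a $C^\infty$ manifold of dimension $\dim W-N+\dim V$.

A morphism of charts $\pi:\mathcal M'\to\mathcal M$ restricts to a proper smooth map $\mathcal M'_V\to\mathcal M_V$. The kernel of its derivative at $(w',h)$ is the kernel of the matrix
$$\big(dp(w'),\ \partial_{w'}\Lambda'(w',h)\big),\tag{A.1}$$
where $\Lambda'$ now denotes the $N'$ equations of $\mathcal M'$. The point is critical, meaning that the derivative is not onto, exactly when this kernel has dimension greater than $(\dim W'-N')-(\dim W-N)$. This condition does not depend on $V$, and it is expressed by the vanishing of minors of (A.1). The critical points therefore form a variety.

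Call a subset of a chart *thin* if it is the image of a chart under a morphism all of whose points are critical. Finite unions of thin sets are thin, and thin sets are closed in each $\mathcal M_V$. By Lemma A.1 and the chain rule, the critical values of any morphism of charts form a thin set.

**Lemma A.2.** *Let $\chi$ be a statement about $(w,h)\in\mathbb T^l\times S$, built from inequalities $\lambda\ge0$, with $\lambda$ a form on a torus, by Boolean operations and quantifiers over $\mathbb T$. Let $\pi$ be a morphism from a chart $\mathcal M$ to $\mathbb T^l\times S$. Then there is a thin set $\mathcal N\subset\mathcal M$ such that $\chi\circ\pi$ is locally constant on $\mathcal M_V\setminus\mathcal N$ for every $V$.*

**Proof.** We use induction on the construction of $\chi$. It suffices to consider large $V$, and we omit $V$ from the notation. Boolean operations are handled by taking unions of thin sets.

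*Inequalities.* The closed set $\{\lambda\circ\pi\ge0\}$ is the projection of the variety in $\mathcal M\times\mathbb T$ given by $(\lambda\circ\pi)\cos^2t=\sin^2t$. By Lemma A.1 it is the image of a chart. It contains a neighborhood of each of its points that is not a critical value. Take $\mathcal N$ to be the set of critical values.

*Quantifiers.* Consider the statement $\exists t\,\chi(\omega,t)$, where $\omega\in\mathcal M$ and the composition with $\pi$ is understood. We introduce three charts.

1. By the induction hypothesis, there is an everywhere critical morphism $\pi_1:\mathcal M^1\to\mathcal M\times\mathbb T$ off whose image $\chi$ is locally constant.
2. By the induction hypothesis again, there is an everywhere critical morphism $\pi_2:\mathcal M^2\to\mathcal M^1$ off whose image $\chi\circ\pi_1$ is locally constant.
3. By Lemma A.1, a chart $\mathcal M^3$ maps onto the variety of pairs $(\zeta,\zeta')$ of points of $\mathcal M^1$ with $\pi_1(\zeta)=\pi_1(\zeta')$.

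Let $\rho_i:\mathcal M^i\to\mathcal M$ be the induced morphisms, and let $\mathcal N$ be the union of their sets of critical values. Fix $\omega\notin\mathcal N$ and write $\pi_1=(\rho_1,\tau)$.

*The image of $\pi_1$ is locally a finite union of graphs.* Near each $\zeta\in\rho_1^{-1}(\omega)$, the submersion $\rho_1$ is a projection $O_\zeta\times F\to O_\zeta$, where $O_\zeta$ is a neighborhood of $\omega$ and $F$ is an open ball, possibly a point. Since $\pi_1$ is everywhere critical, the derivative of $\tau$ along $F$ vanishes. Hence $\tau=\tau_\zeta\circ\rho_1$ on this product, for a continuous function $\tau_\zeta$. By properness, finitely many such products cover $\rho_1^{-1}(O)$ for some neighborhood $O$ of $\omega$ contained in the corresponding sets $O_\zeta$. Over $O$, the image of $\pi_1$ is the union of the graphs of these finitely many $\tau_\zeta$.

*The statement $\chi$ is constant on each graph near $\omega$.* Suppose that the image of $\pi_2$ contained $\{\omega\}\times F$. By Sard's theorem, the map $\pi_2:\rho_2^{-1}(\omega)\to\rho_1^{-1}(\omega)$ would be a submersion at some point. Since $\rho_2$ is a submersion there, $\pi_2$ would be one too, which is a contradiction. So some point $(\omega,u)$ with $u\in F$ lies outside the image of $\pi_2$. Therefore $\chi(\omega',\tau_\zeta(\omega'))=\chi\circ\pi_1(\omega',u)$ is constant for $\omega'$ near $\omega$.

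*Two graphs that meet over $\omega$ agree near $\omega$.* If $\tau_\zeta(\omega)=\tau_{\zeta'}(\omega)$, then $(\zeta,\zeta')$ lifts to a point of $\mathcal M^3$. A local section of $\rho_3$ through that point gives, for each $\omega'$ near $\omega$, points near $\zeta$ and $\zeta'$ that lie over $\omega'$ and have the same image under $\pi_1$. Thus $\tau_\zeta(\omega')=\tau_{\zeta'}(\omega')$.

Shrink $O$ to a small ball and discard repeated graphs. The remaining graphs are disjoint. Their complement in $O\times\mathbb T$ consists of connected bands, each of which projects onto $O$. The statement $\chi$ is constant on each graph and on each band. Hence $\exists t\,\chi$ is constant on $O$. ■

### A.3 Anti-concentration

**Lemma A.3.** *Let $Q\subset\mathbb R^j$ be a closed cube, let $p$ be an analytic map from a neighborhood of $Q$ to a Euclidean space, and let $N\ge1$ and $\nu\ge2$. Let $U$ be standard normal in $\mathbb R^N$. There is a constant $C$ with the following property. Suppose that $\Psi:Q\to\mathbb R^N$ is $C^\nu$, that $F=Q\cap p^{-1}(y)$ for some $y$, and that $d\Psi(w)(\ker dp(w))\ne\mathbb R^N$ for all $w\in F$. Then, for all $\delta>0$,*
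$$\Pr\{\operatorname{dist}(U,\Psi(F))\le\delta\}\le C\delta\,(1+\|\Psi\|_{C^\nu}/\delta)^{j/\nu}.$$

**Proof.** Take $Q=[0,1]^j$ and divide it into $K^j$ equal cubes, where $K=\lceil(1+\|\Psi\|_{C^\nu}/\delta)^{1/\nu}\rceil$. It suffices to prove the bound $C\delta$ for each cube.

Write the points of one cube as $w=w_0+t/K$ with $t\in[0,1]^j$. Let $R(t)$ be the Taylor polynomial of degree $\nu-1$ of $t\mapsto\Psi(w_0+t/K)$. Then
$$|R-\Psi|+|dR-K^{-1}d\Psi|\le C_0\delta,$$
where $C_0$ depends only on $j$, $N$ and $\nu$. The $\delta$-neighborhood of the image of this piece of $F$ lies in
$$E=\{R(t)+\delta v:\ t\in[0,1]^j,\ p(w_0+t/K)=y,\ |v|\le C_0+1\}.$$

By (F4), choose a section $\varsigma=(t,v)$ on $E$, definably in the point of $E$, in $w_0,K,y,\delta$ and in the coefficients of $R$. At almost every point of $E$, differentiation gives
$$I=dR\,dt+\delta\,dv,\qquad dp\,dt=0 .$$
Let $e$ be a unit vector orthogonal to $d\Psi(\ker dp)$ at the corresponding $w$. Then
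$$e'=e'(dR-K^{-1}d\Psi)\,dt+\delta e'dv,$$
so $1\le C\delta\sum_i|\partial_i\varsigma|$ almost everywhere on $E$.

The section is bounded. By (F4), on each line parallel to the $i$th axis its coordinates have a bounded number of intervals of monotonicity. The integral of $|\partial_i\varsigma|$ over the part of such a line inside $E$ is therefore at most $C$. Fubini's theorem and the boundedness of the normal density give $\Pr(U\in E)\le C\delta$. ■

**Proof for Theorem 3.2.** We may assume that $\delta\le1$.

*Step 1: Passing to tori.* Consider the statement $\Phi(x,f^\circ+\vartheta h)$ about real parameters $(x,\vartheta)$ and $h\in S$. Write every real variable as $\tan t$ with $t\in\mathbb T$ and $\cos t\ne0$. Parametrize $\Theta$ and the boxes $K$ of Definition 2.1 by tori, using cosines, and express membership in them with existential quantifiers. After clearing denominators with even powers of cosines, we obtain a statement $\chi$ of the type in Lemma A.2, with parameters in a torus $\mathbb T^l$.

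*Step 2: Finitely many charts serve for all parameters.* Let $X\to\mathbb T^l$ be an analytic map from a compact connected manifold, starting with the identity. Lemma A.2, applied to the chart $X\times S$, gives a chart $\mathcal M=\{\Lambda=0\}$ over some $W$ and a map $p:W\to X$. At every point of $\mathcal M$, the matrix $(dp,\partial_w\Lambda)$ fails to be onto.

If $y$ is a regular value of $p$, it follows that
$$\partial_w\Lambda(w,h)\big(\ker dp(w)\big)\ne\mathbb R^N\qquad\text{for all }(w,h)\in\mathcal M\text{ with }p(w)=y.\tag{A.2}$$
In particular, components with $N=0$ do not meet $p^{-1}(y)$, and we ignore them. Moreover, $\chi(y,\cdot)$ is constant on every segment that misses
$$\mathcal N_y=\{h:(w,h)\in\mathcal M\text{ for some }w\in p^{-1}(y)\}.$$

By Sard's theorem, the critical values of $p$ form a compact subanalytic set of dimension less than $\dim X$. Parametrize this set by (F1) and repeat the construction on each component. The process ends after finitely many steps. Every parameter value is then represented by a regular value $y$ for one of finitely many charts. It suffices to treat one chart, with constants independent of $y$.

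Write $\Lambda(w,h)=a(w)+\ell(w)h$. Choose $r_0$ so that $\|\ell(\cdot)h\|_{C^1(W)}\le C\|h\|_{r_0}$ for all these charts. Since $\chi(y,\cdot)$ is constant on any ball that misses $\mathcal N_y$, the boundary of $\{h:\chi(y,h)\}$ lies in the $\|\cdot\|_{r_0}$-closure of $\mathcal N_y$.

*Step 3: Nondegenerate Gaussian coordinates.* Let $a(w_0)=0$. Then $\ell(w_0):S\to\mathbb R^N$ is onto. For each unit vector $e$, the functional $e'\ell(w_0)$ is therefore nonzero on $S_0$. After extending it by the Hahn–Banach theorem, Assumption 2.1(iii) gives
$$\inf_{P\in\mathcal P}\operatorname{Var}\{e'\ell(w_0)G_P\}>0 .$$
This infimum is continuous in $e$ by Assumption 2.1(ii). Hence $\Omega_P=\operatorname{Var}\{\ell(w_0)G_P\}\ge cI$, with $c>0$ independent of $P$.

Put $U=\Omega_P^{-1/2}\ell(w_0)G_P$ and $B=E[G_PU']$, which is a linear map from $\mathbb R^N$ to $S$. Then $G_P=BU+G^\perp$, where $U$ is standard normal and independent of $G^\perp$. For each $r$, the $\|\cdot\|_r$ norms of the columns of $B$ and the quantity $E\|G^\perp\|_r$ are bounded uniformly in $P$.

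Since $\ell(w_0)B=\Omega_P^{1/2}$, there is a closed coordinate cube $Q$ around $w_0$, independent of $P$, on which $\ell(w)B$ has a uniformly bounded inverse. We take $Q$ small enough that $p(Q)$ lies in one coordinate neighborhood of $X$. The interiors of finitely many such cubes cover $\{a=0\}$. Outside them $|a|$ is bounded below. So there is $c_0>0$ such that, whenever $(w,h)\in\mathcal M$ and $\|h\|_{r_0}\le c_0$, the point $w$ lies in one of the cubes.

*Step 4: The bound.* Let $j$ be the largest dimension of the cubes. Choose $\nu\ge2$ with $j/\nu\le\kappa/2$, and then $r\ge r_0$ with $\|\ell(\cdot)h\|_{C^\nu(W)}\le C\|h\|_r$. Given $f$, $\epsilon$ and $\delta$, put
$$\vartheta=\frac{1+\|f\|_r}{\delta},\qquad h_0=\frac{f-f^\circ}{\vartheta},\qquad \eta=\frac{\epsilon}{\vartheta}.$$
Then $f+\epsilon G_P=f^\circ+\vartheta(h_0+\eta G_P)$, with $\|h_0\|_r\le C\delta$ and $\eta\le\delta$. Let $y$ represent $(x,\vartheta)$.

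On the event in (3.2), there is $(w,h)\in\mathcal M$ with
$$p(w)=y,\qquad\|h-h_0-\eta G_P\|_{r_0}\le2\eta\delta.\tag{A.3}$$
This $h$ satisfies $\|h\|_{r_0}\le\delta(C+\|G_P\|_{r_0})$. By Markov's inequality, the right side is at most $c_0$ outside an event of probability $C\delta$. We may therefore assume that $w$ lies in one of the cubes $Q$.

On that cube, define
$$\Psi(w)=-(\ell(w)B)^{-1}\left\{\frac{a(w)+\ell(w)h_0}{\eta}+\ell(w)G^\perp\right\}.$$
By (A.3) and $\Lambda(w,h)=0$, we have $|U-\Psi(w)|\le C\delta$.

For every $w\in Q$, the function $h(w)=h_0+\eta\{G^\perp+B\Psi(w)\}$ satisfies $\Lambda(w,h(w))=0$. Differentiating gives
$$\partial_w\Lambda(w,h(w))=-\eta\,\ell(w)B\,d\Psi(w).$$
By (A.2), $\Psi$ therefore satisfies the rank condition of Lemma A.3 on $Q\cap p^{-1}(y)$. Also $\|\Psi\|_{C^\nu}\le C(\eta^{-1}+\|G^\perp\|_r)$.

Apply Lemma A.3 conditionally on $G^\perp$, take expectations using Jensen's inequality, and sum over the cubes. The probability in (3.2) is at most
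$$C\delta(\eta\delta)^{-\kappa/2}=C\delta\left(\frac{1+\|f\|_r}{\epsilon\delta^2}\right)^{\kappa/2}\le C\delta\left(\frac{1+\|f\|_r}{\epsilon\delta}\right)^{\kappa}.\qquad■$$

Letting $\delta\downarrow0$ shows that $\partial A_x$ is null for the law of $f+\epsilon G_P$, so $A_x$ is measurable for the completion of that law. Also, a segment joining $A_x$ to its complement meets $\partial A_x$. Hence any random element $Y$ of $\mathbb A$, defined jointly with $G_P$, satisfies
$$\Pr\{\Phi(x,Y)\ne\Phi(x,f+\epsilon G_P)\}\le\Pr\{\|Y-f-\epsilon G_P\|_{r_0}>\epsilon\delta\}+C\delta\left(\frac{1+\|f\|_r}{\epsilon\delta}\right)^{\kappa}.\tag{A.4}$$

### A.4 Coupling and the remaining theorems

**Lemma A.4.** *Let Assumption 2.1(ii) hold. For every $r$ and $\kappa>0$ there is $C\ge1$ such that, with $\delta_n=Cn^{-1/2+\kappa}$, the following hold for all $n\ge2$ and $P\in\mathcal P$.*

(i) *The sample and $G_P$ can be coupled so that $\Pr(\|G_n-G_P\|_r>\delta_n)\le C/n$.*

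(ii) *For every sample outside an event of probability $C/n$, the conditional law of $G_n^*$ can be coupled with the law of $G_P$ so that the two processes are more than $\delta_n$ apart in $\|\cdot\|_r$ with probability at most $C/n$.*

**Proof.** Write $X=g(Z,\cdot)$, regarded as a periodic function. Let $b=n^\gamma$, where $\gamma>0$ will be chosen small. Let $\Pi$ keep the Fourier frequencies of size at most $b$, and put $Y=\Pi X\,1\{\|X\|_r\le b\}$. Then $Y$ lies in a Euclidean space of dimension $D\le Cb^d$, and $\|Y\|_r\le b$. For every $q$,
$$E\|X-Y\|_r^2\le Cb^{-2q}E\big(\|X\|_{r+q}^2+\|X\|_r^{2+2q}\big),$$
which is at most $Cn^{-4}$ for large $q$. By Markov's inequality, replacing $X$ by $Y$ changes each of the empirical, Gaussian and bootstrap processes by at most $n^{-1/2}$, outside exceptional events of the stated size.

For $Y$, apply (F5) with $\tau=2b/\sqrt n$. The empirical process can be coupled with $N(0,\Sigma)$, where $\Sigma=\operatorname{Var}Y$, to within $CD^cb\,n^{-1/2}\log n$, except with probability $1/n$. Conditionally on the data, the multinomial process can be coupled in the same way with $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance. The wild process has exactly this law.

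It remains to compare the two normal laws. Let $e_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_i$, and put $u=b\sqrt{\log n/n}$. The product of the $i$th and any other centered coordinate of $Y$ is bounded by $4b^2$ and has variance at most $4b^2\lambda_i$. Apply Bernstein's inequality to these products and to the sample means. Outside an event of probability $C/n$,
$$|(\hat\Sigma-\Sigma)e_i|\le C\sqrt D\,(u\sqrt{\lambda_i}+u^2)\qquad\text{for all }i.$$

Put $\Delta=(\hat\Sigma+u^2I)^{1/2}-(\Sigma+u^2I)^{1/2}$. Then
$$\{(\hat\Sigma+u^2I)^{1/2}+(\lambda_i+u^2)^{1/2}I\}\Delta e_i=(\hat\Sigma-\Sigma)e_i,$$
so $|\Delta e_i|\le C\sqrt D\,u$. Hence the operator norm of $\hat\Sigma^{1/2}-\Sigma^{1/2}$ is at most $CDu$. Apply both square roots to one standard normal vector, whose norm is at most $C\sqrt{D\log n}$ except with probability $1/n$.

Every error above is at most a fixed power of $b$ times $Cn^{-1/2}\log n$. Choose $\gamma$ small enough and glue the couplings together. ■

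In the remaining proofs, Theorem 3.2 and Lemma A.4 are applied with exponent $\kappa'=\kappa/4$, where we may assume that $\kappa<1$ and $n\ge2$. Lemma A.4 is applied with the norm $\|\cdot\|_{r_0}$. Let $\mathcal E$ be the event on which $\|G_n-G_P\|_{r_0}\le\delta_n$ and the coupling in part (ii) of that lemma exists. Its complement has probability at most $C/n$. Note also that $\sup_{P\in\mathcal P}\|f_P\|_r<\infty$ for every $r$.

**Proof for Theorem 3.1.** For (i), use (A.4) with $Y=\hat f_n$, $f=f_P$, $\epsilon=n^{-1/2}$ and $\delta=\delta_n$. The bound is at most $C/n+C\delta_nn^{\kappa'}\le Cn^{-1/2+\kappa}$. Applying this to the formula $T(x,f)\le t$, with parameters $(x,t)$, gives (3.1).

For (ii), consider the moment function $(g(z,\cdot),g(z',\cdot))$ under the laws $P\otimes P$. It satisfies Assumption 2.1. Its affine space is $\mathbb A\times\mathbb A$, and its Gaussian process is $(G_P,G_P')$. Apply Theorem 3.2 to the formula $\Phi(x,f,t(f'-f^\circ))$ in the pair $(f,f')$, with $t=\sqrt n$. Let $\partial$ be the corresponding boundary.

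Fix an outcome in $\mathcal E$ and couple $G_n^*$ with $G_P'$. The pairs
$$(\hat f_n,\ f^\circ+G_n^*/\sqrt n)\qquad\text{and}\qquad(\tilde f_n,\ f^\circ+G_P'/\sqrt n)$$
are within $2\delta_n/\sqrt n$ of each other, except with conditional probability $C/n$. On $\mathcal E$, the two conditional probabilities in (ii) therefore differ by at most
$$C/n+\Pr\left\{\operatorname{dist}\big((f_P,f^\circ)+(G_P,G_P')/\sqrt n,\ \partial\big)\le2\delta_n/\sqrt n\ \middle|\ G_P\right\}.$$
By (3.2), the expectation of this quantity is at most $Cn^{-1/2+\kappa}$. ■

**Proof for Theorem 4.1.** Put $\bar\epsilon=(\epsilon^2+1/n)^{1/2}$, and define
$$\tilde F(t)=\Pr\{T(\tilde f_n+\epsilon G_P')\le t\mid G_P\},\qquad F(t)=\Pr\{T(f_P+\bar\epsilon G_P)\le t\}.$$
We compare the bootstrap distribution with $\tilde F$, then $\tilde F$ with $F$, and then $F$ with the law of $T(\hat f_m)$.

First, since $\epsilon\ge n^{-1/2}$, on $\mathcal E$ the functions $\hat f_n+\epsilon G_n^*$ and $\tilde f_n+\epsilon G_P'$ can be coupled to within $2\epsilon\delta_n$, except with conditional probability $C/n$. Apply (A.4) conditionally, with center $\tilde f_n$. On $\mathcal E$, the bootstrap distribution function is uniformly within
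$$C/n+C\delta_n\{n(1+\|\tilde f_n\|_r)\}^{\kappa'}$$
of $\tilde F$. The expected distance is thus at most $Cn^{-1/2+2\kappa'}\le C\epsilon^{1-\kappa}$.

Second, we use a Gaussian version of Hoeffding's averaging argument for U-statistics. Let $\rho=(1+n\epsilon^2)^{-1/2}$ and $K=\lfloor\rho^{-2}\rfloor\ge n\epsilon^2$. Take independent copies $G^{(0)},\dots,G^{(K)}$ of $G_P$, and realize
$$G_P=\rho\sum_{i=1}^KG^{(i)}+(1-K\rho^2)^{1/2}G^{(0)} .$$
Given $G_P$, each $f_P+\bar\epsilon G^{(i)}$ with $i\ge1$ has the law of $\tilde f_n+\epsilon G_P'$. So $\tilde F$ is the conditional expectation of the empirical distribution function of $K$ independent draws from $F$. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$E\sup_t|\tilde F(t)-F(t)|\le\sqrt{\pi/(2K)}\le\frac2{\sqrt n\,\epsilon}.$$

Third, $m\ge2$ and $1\le m^{-1/2}/\bar\epsilon\le1+1/m$. Couple a sample of size $m$ with $G_P$ by Lemma A.4(i). Except with probability $C/m$,
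$$\|\hat f_m-f_P-\bar\epsilon G_P\|_{r_0}\le\bar\epsilon\,\big(2\|G_m-G_P\|_{r_0}+\|G_P\|_{r_0}/m\big)\le3\bar\epsilon\delta_m .$$
By (A.4), the distribution function of $T(\hat f_m)$ is within $Cm^{-1/2+2\kappa'}$ of $F$. This is at most $C\epsilon^{1-\kappa}$, because $m\ge1/(4\epsilon^2)$. ■

**Proof for Corollary 4.1.** Let $m_n$ correspond to $\epsilon_n$ as in Theorem 4.1. Then $m_n\to\infty$ and $m_n\epsilon_n^2\to1$. Also
$$\epsilon_n^{-2\gamma}\{T(\hat f_n)-\psi\}=(\sqrt n\epsilon_n)^{-2\gamma}J_n=o_P(1).$$
By Theorem 4.1, the bounded Lipschitz distance between the conditional law in the statement and the law of $J_{m_n}$ tends to zero in probability. This proves the direct implication. For the converse, take $\epsilon_n=n^{-1/4}$, for which $m_n$ runs through all large integers. ■

**Proof for Theorem 4.2.** Let $\bar F(t)=\Pr\{T(\tilde f_n)\ge t\}$ and $\Delta_n=Cn^{-1/2+\kappa}$. By Lemma A.4(ii) and (A.4), on $\mathcal E$,
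$$\sup_t\left|P^*\{T(f_P+G_n^*/\sqrt n)\ge t\}-\bar F(t)\right|\le\Delta_n .$$
On that event, $p_n^+(f_P)\le\alpha$ implies that $T(\hat f_n)$ belongs to $I=\{t:\bar F(t)\le\alpha+\Delta_n\}$. This set is an open or closed half-line, or the whole line, and $\Pr\{T(\tilde f_n)\in I\}\le\alpha+\Delta_n$. Theorem 3.1(i) now gives
$$\Pr\{p_n^+(f_P)\le\alpha\}\le\alpha+Cn^{-1/2+\kappa}.$$
The same bound holds for $p_n^-$. By Chebyshev's inequality,
$$\Pr(f_P\notin B_n)\le n^{-1/2}E\|G_n\|_s^2\le Cn^{-1/2}.$$
Parts (i) and (ii) follow.

For (iii), choose $q_n=O_P(1)$ with $P^*(\|G_n^*\|_s>q_n)\le\alpha/2$. If both $p$-values at $f$ exceed $\alpha/2$, there are $h_1,h_2\in S$ of norm at most $q_n$ with
$$T(f+h_1/\sqrt n)\le T(\hat f_n)\le T(f+h_2/\sqrt n).$$
Since $B_n$ shrinks to $f_P$ in probability, the Hölder condition gives $|T(f)-T(\hat f_n)|=O_P(n^{-\beta/2})$, uniformly over such $f$.

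In the differentiable case, uniformly over $f\in B_n$,
$$\sqrt n\{T(f+G_n^*/\sqrt n)-T(f)\}=\dot TG_n^*+o_P(1),$$
and the conditional law of $\dot TG_n^*$ converges in probability to $N(0,\sigma^2)$. Hence, uniformly over $f\in B_n$, the smaller of the two $p$-values differs by $o_P(1)$ from the standard normal upper tail probability at $\sqrt n|T(f)-T(\hat f_n)|/\sigma$.

Finally, take $h\in S$ with $\dot Th=1$. For any fixed $M$, with probability tending to one, the values $T(\hat f_n+th)$ with $\hat f_n+th\in B_n$ cover the interval $T(\hat f_n)\pm M/\sqrt n$. This gives the stated infimum and supremum. ■
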